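# Convergence of the Oracle Forgetting Rate: A Short Proof by Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tracking a drifting mean by a moving average whose forgetting rate minimizes the mean squared error at every step. Miyaguchi and Kajino (2019) show that the risk of this oracle estimator tends to zero if the mean has bounded total variation and the noise has bounded variance and decaying correlations. In this paper, we give a three-step proof that uses only orthogonality, a telescoping sum, and the variance of an average. It needs neither a formula nor a bound for the forgetting rate. As by-products, we find that (i) the assumption $\overline C_1<1$ can be removed, and (ii) bounded total variation can be relaxed to vanishing increments, a condition that is also necessary when the noise variance is bounded away from zero.

## 1 Introduction

The subject of this work is *online* estimation of a *drifting* mean from *correlated* observations. The problem arises when the learning rate of stochastic gradient descent is tuned from running estimates of the gradient moments (Schaul, Zhang, and LeCun 2013). The Cogra algorithm (Miyaguchi and Kajino 2019) computes these estimates by imitating an oracle that always picks the best forgetting rate for the current step. Its theoretical basis is Theorem 1 of that paper, which states that the oracle is consistent.

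Two approaches are available for analyzing such a greedy rule. One solves for the optimal rate and follows the resulting recursions for bias and variance (George and Powell 2006; Ryzhov, Frazier, and Powell 2015). This works well when the driving noise is independent, but under general correlations the recursions involve the whole history of the rates. The other, familiar from alternating projections, uses only the geometry of each minimization.

We take the second approach. Optimality makes the squared risk equal to the inner product of the estimation error with the latest noise term. It also forces the error to move more and more slowly. Hence one error vector has nearly the same inner product, its own squared norm, with many noise terms. The average of those terms is small, so the error is small.

Sections 2 and 3 give the setting and the theorem. Section 4 contains the whole proof and relies on no cited result. Section 5 credits earlier ideas, and Section 6 gives two extensions that the proof does not need.

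## 2 Problem Setting

Let $\{\nabla_t\}_{t=1}^\infty$ be square-integrable random vectors in $\mathbb R^D$, with means $g_t=\mathbb E[\nabla_t]$ and variances $\sigma_t^2=\operatorname{tr}\operatorname{Var}(\nabla_t)$. Their dependence is measured by

$$\overline C_\tau\overset{\text{def}}{=}\sup_{|s-t|\ge\tau}\frac{|\operatorname{tr}\operatorname{Cov}(\nabla_s,\nabla_t)|}{\sigma_s\sigma_t},$$

where $0/0$ is read as $0$. For random vectors, we write $\langle X,Y\rangle=\mathbb E[X^\top Y]$ and $\|X\|=\langle X,X\rangle^{1/2}$. On deterministic vectors, this is the Euclidean norm.

The *oracle estimator* and its *risk* are

$$\overline g_0=0,\qquad \overline g_t=a_t^\star\,\overline g_{t-1}+(1-a_t^\star)\nabla_t,\qquad r_t=r(\overline g_t;g_t)\overset{\text{def}}{=}\|\overline g_t-g_t\|, \tag{1}$$

where the *oracle rate* $a_t^\star\in\mathbb R$ minimizes $r_t$ with the earlier rates held fixed. The rate may be negative or larger than one.

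## 3 Existing Result: Convergence of the Oracle

### 3.1 Statement

**Theorem 1.** *Assume $\sigma\overset{\text{def}}{=}\sup_t\sigma_t<\infty$ and $\lim_{\tau\to\infty}\overline C_\tau=0$. If $\sum_{t=1}^\infty\|g_{t+1}-g_t\|<\infty$, then $\lim_{t\to\infty}r(\overline g_t;g_t)=0$.*

This is Theorem 1 of Miyaguchi and Kajino (2019), with their additional hypothesis $\overline C_1<1$ omitted.

### 3.2 Discussion

To see where the difficulty lies, let $q_t=\|\overline g_{t-1}-g_t\|^2$ and $\epsilon_t=\operatorname{tr}\operatorname{Cov}(\overline g_{t-1},\nabla_t)$. Whenever the denominator is nonzero, the closed form of the oracle rate (their Eq. (6)) and the resulting risk are

$$a_t^\star=\frac{\sigma_t^2-\epsilon_t}{\sigma_t^2+q_t-2\epsilon_t},\qquad r_t^2=q_t-\frac{(q_t-\epsilon_t)^2}{\sigma_t^2+q_t-2\epsilon_t}.$$

A step makes no progress when $\epsilon_t=q_t$. A direct analysis of this recursion therefore has to control

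$$\epsilon_t=\sum_{s<t}(1-a_s^\star)\Big(\prod_{s<i<t}a_i^\star\Big)\operatorname{tr}\operatorname{Cov}(\nabla_s,\nabla_t).$$

Here the weights may have either sign, and the covariances need not be summable. The proof below uses none of these three formulas.

## 4 Proposed Proof

We record what optimality means (Sec. 4.1), deduce that the error moves slowly (Sec. 4.2), and average out the noise (Sec. 4.3). With $g_0=0$, denote the error, the noise, and the drift by

$$e_t=\overline g_t-g_t,\qquad \xi_t=\nabla_t-g_t,\qquad \Delta_t=g_t-g_{t-1}.$$

Then $r_t=\|e_t\|$, $e_0=0$, and Eq. (1) becomes

$$e_t=a_t^\star(e_{t-1}-\Delta_t)+(1-a_t^\star)\xi_t. \tag{2}$$

### 4.1 Orthogonality of the Error

By the choice of $a_t^\star$, the error $e_t$ is the point nearest to the origin on the line through $e_{t-1}-\Delta_t$ and $\xi_t$. Thus $\langle e_t,x-e_t\rangle=0$ for every $x$ on that line. This holds trivially if the line reduces to a point. Taking $x$ to be each of the two defining points gives

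$$r_t^2=\langle e_t,\xi_t\rangle=\langle e_t,e_{t-1}-\Delta_t\rangle. \tag{3}$$

In particular, $r_t\le\sigma$ by the Cauchy–Schwarz inequality.

### 4.2 Slow Motion of the Error

Expanding the square and using $\langle e_t,e_{t-1}\rangle=r_t^2+\langle e_t,\Delta_t\rangle$ from Eq. (3), we obtain

$$\|e_t-e_{t-1}\|^2=r_{t-1}^2-r_t^2-2\langle e_t,\Delta_t\rangle\le r_{t-1}^2-r_t^2+2\sigma\|\Delta_t\|. \tag{4}$$

The risks telescope, so $\sum_t\|e_t-e_{t-1}\|^2\le2\sigma\sum_t\|\Delta_t\|<\infty$. Hence $\|e_t-e_{t-1}\|\to0$. By the triangle inequality, $\|e_t-e_{t-k}\|\to0$ as $t\to\infty$ for every fixed $k$.

### 4.3 Averaging the Noise

For any $s,t\ge1$, the identity $r_s^2=\langle e_s,\xi_s\rangle$ from Eq. (3) gives

$$r_t^2-\langle e_t,\xi_s\rangle=\langle e_t-e_s,\;e_t+e_s-\xi_s\rangle\le3\sigma\|e_t-e_s\|. \tag{5}$$

Fix $n\ge1$, let $t>n^2$, and consider the $n$ times $s=t-n,\,t-2n,\dots,t-n^2$. Any two of them are at least $n$ apart, so

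$$\Big\|\frac1n\sum_s\xi_s\Big\|^2\le\frac{n\sigma^2+n(n-1)\sigma^2\overline C_n}{n^2}\le\sigma^2\Big(\frac1n+\overline C_n\Big).$$

Averaging Eq. (5) over these times and using $\|e_t\|\le\sigma$ yields

$$r_t^2\le\sigma^2\sqrt{\frac1n+\overline C_n}+3\sigma\max_{1\le k\le n^2}\|e_t-e_{t-k}\|. \tag{6}$$

As $t\to\infty$, the last term vanishes by Section 4.2, so $\limsup_t r_t^2\le\sigma^2\sqrt{1/n+\overline C_n}$. Letting $n\to\infty$ proves Theorem 1. ∎

### 4.4 Discussion

The forgetting rate does not appear after Eq. (3). The proof therefore has no weights to bound and no denominator to keep away from zero. It does not split the risk into bias and variance. It uses correlations only at lags of at least $n$, which explains why no assumption on $\overline C_1$ is needed.

The argument also covers the oracle restricted to $a_t\in[0,1]$. The nearest point of a segment satisfies $\langle e_t,x-e_t\rangle\ge0$ for every $x$ in the segment, so $r_t^2$ is at most each inner product in Eq. (3). The equalities in Eqs. (4) and (5) then become "$\le$", and the rest is unchanged.

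## 5 Related Work

This section identifies the closest results and the origins of the ingredients.

The estimator and the convergence theorem studied here are due to Miyaguchi and Kajino (2019). Their conference paper defers the proof to an extended version, which we were unable to obtain, and we know of no other proof. We therefore cannot offer a line-by-line comparison. Section 3.2 describes the obstacle on the direct route and is not an account of their argument.

Stepsizes that minimize the one-step error were studied earlier by George and Powell (2006), for independent observations. Ryzhov, Frazier, and Powell (2015) allow the dependence created by bootstrapping in a single-state dynamic program, and prove mean-square convergence from explicit bias and variance recursions. The proof of their Theorem 7 steps back from a subsequence that attains a limit superior, a device we also use in Section 6.1. Bernardi, Lanconelli, and Lauria (2024) treat correlated observations with a fixed smoothing rate, where the estimate approaches a neighborhood of the trend.

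Our ingredients are classical. Repeated norm minimization along a segment appears in the algorithms of Gilbert (1966) and Jones (1992). There the algorithm selects the next point, whereas here the data prescribe it. Section 4.2 adapts the argument of Kakutani's lemma on products of projections (see Netyanun and Solmon 2006; Ginat 2018, Lemma 4.3) by adding a summable perturbation. The variance bound in Section 4.3 is the usual computation behind Bernstein's weak law of large numbers.

Our contribution is to connect these ingredients through Eqs. (3) and (5), which removes the forgetting rates from the analysis.

## 6 Extensions

Eqs. (4) and (6) hold for arbitrary drift. We use them to answer two further questions. **(Q1)** Which drifts can the oracle track? **(Q2)** What does it guarantee over a finite period with little drift? Throughout, we assume $\sigma<\infty$ and $\overline C_\tau\to0$.

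### 6.1 Vanishing Drift

**Theorem 2.** *If $\|g_{t+1}-g_t\|\to0$, then $r_t\to0$. If $\inf_t\sigma_t>0$, the converse also holds.*

*Proof.* Let $\rho=\limsup_t r_t\le\sigma$, and choose $t_j\to\infty$ with $r_{t_j}\to\rho$. By Eq. (4),

$$\limsup_{j\to\infty}\|e_{t_j}-e_{t_j-1}\|^2\le\rho^2-\rho^2=0.$$

Hence $r_{t_j-1}\to\rho$ as well, and the same reasoning applies to the times $t_j-1$. By induction, $\|e_{t_j}-e_{t_j-k}\|\to0$ for every fixed $k$. Eq. (6) along $t_j$ gives $\rho^2\le\sigma^2\sqrt{1/n+\overline C_n}$ for all $n$, so $\rho=0$.

For the converse, suppose $r_t\to0$. Put $b_t=1-a_t^\star$ and rewrite Eq. (2) as

$$b_t\xi_t-(1-b_t)\Delta_t=e_t-(1-b_t)e_{t-1}.$$

The two terms on the left are orthogonal, because $\xi_t$ has mean zero and $\Delta_t$ is deterministic. Thus both $|b_t|\sigma_t$ and $|1-b_t|\,\|\Delta_t\|$ are at most $r_t+(1+|b_t|)r_{t-1}$. The first bound gives $|b_t|(\sigma_t-r_{t-1})\le r_t+r_{t-1}$, so $b_t\to0$. The second then gives $\|\Delta_t\|\to0$. ∎

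This answers **(Q1)**. For example, the oracle tracks $g_t=\sqrt t$ and $g_t=\sin\sqrt t$, both of which have infinite total variation.

### 6.2 Finite Periods

Miyaguchi and Kajino also remark that their result applies to periods in which the mean varies little. The following statement makes this precise, uniformly in the starting time. We have not optimized the exponents.

**Theorem 3.** *Let $n,t_1\ge1$ and $t_2\ge t_1+n^5$ be integers, and put $V=\sum_{t=t_1+1}^{t_2}\|\Delta_t\|$. Then*

$$r_{t_2}\le V+3\sigma\Big(\frac1n+\overline C_n\Big)^{1/4}.$$

*Proof.* Since $r_{t_2}\le\sigma$, we may assume $V\le\sigma$. Summing Eq. (4) gives

$$\sum_{s=t_1+1}^{t_2}\|e_s-e_{s-1}\|^2\le\sigma^2+2\sigma V\le3\sigma^2.$$

Split the first $n^5$ terms into $n^3$ consecutive blocks of length $n^2$. One block has sum at most $3\sigma^2/n^3$. Let $t$ be its last index, so that $t_1+n^2\le t\le t_2$. By the triangle and Cauchy–Schwarz inequalities, $\|e_t-e_{t-k}\|\le\sigma\sqrt{3/n}$ for $1\le k\le n^2$. Eq. (6) now gives

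$$r_t^2\le(1+3\sqrt3)\,\sigma^2\sqrt{\frac1n+\overline C_n}\le9\sigma^2\sqrt{\frac1n+\overline C_n}.$$

Finally, the rate $1$ is always available to the oracle, so $r_s\le r_{s-1}+\|\Delta_s\|$ for every $s$. Hence $r_{t_2}\le r_t+V$. ∎

This answers **(Q2)**, with a bound that does not depend on the drift before $t_1$.

## 7 Conclusion and Future Work

We have derived the consistency of the oracle estimator from one orthogonality relation, followed by telescoping and averaging. The proof needs fewer hypotheses than the original statement. Its two main inequalities also give a finite-period guarantee and, when the noise variance is bounded away from zero, characterize the drifts that the oracle can track.

Like the original theorem, these results concern the oracle. The sequential mean tracker inside Cogra uses random, estimated rates, for which Eq. (3) need not hold. A natural next question is whether those rates satisfy an approximate form of Eq. (3) that is strong enough for the same argument.
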